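# The Optimal Number of Actor-Critic Rounds in Conflict-Avoidant Multi-Task Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conflict-avoidant actor-critic methods for multi-task reinforcement learning (MTRL) reach an $\epsilon$-accurate Pareto stationary policy after $O(1/\epsilon)$ rounds of policy evaluation. For one tabular task, policy iteration needs only $O(\log(1/\epsilon))$ rounds. We determine how much of this speedup survives with several tasks. If the transition kernels are within $\eta$ in total variation, the optimal number of rounds for reaching Pareto stationarity without degrading a task is
$$\Theta\big(L_J\min\{H,\eta H^2\}/\epsilon\big),$$
up to an additive term polylogarithmic in $1/\epsilon$. Here $H$ is the effective horizon and $L_J$ is the smoothness constant. The lower bound uses two tabular tasks whose kernels differ at a single state. It holds for deterministic algorithms with exact critics, and for randomized algorithms with arbitrarily small critic error, even unbiased error. Our matching algorithm needs $O(\log^2(1/\epsilon))$ rounds when the kernels coincide. We also show that the smallest Pareto gap attainable in a number of rounds independent of the number of states is $\Theta(\min\{H,\eta H^2\})$.

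## I. Introduction

Many applications of reinforcement learning require one policy to serve several tasks. Given $K$ tasks with objectives $J^1,\dots,J^K$, single-policy MTRL considers
$$\max_\pi\ \mathbf J(\pi):=(J^1(\pi),\dots,J^K(\pi)).$$
An update that helps one task may hurt another. The conflict-avoidant (CA) direction prevents this by maximizing the smallest first-order improvement.

Wang, Xiao, Ban, Ji and Zou [1] analyzed actor-critic methods built on this direction, in a model where each task has its own reward and its own transition kernel. Their sample complexities are $O(\epsilon^{-5})$ with a small distance to the CA direction and $O(\epsilon^{-3})$ without it. Both contain a factor $T=O(L_JH/\epsilon)$, the number of rounds in which the critics are called and the policy is updated. Samples within a round can be collected in parallel, but the rounds are sequential.

There is reason to suspect that this factor is loose. A critic supplies a whole action-value table, which is more informative than a gradient. For a single task, policy iteration uses these tables to converge geometrically to a global optimum. This leads to the following question:

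*With tabular policies and accurate critics, can several tasks be improved together as quickly as one task can be solved?*

General optimization lower bounds do not answer it. A hard function must be realized by tabular Markov decision processes (MDPs), each of which is easy on its own. It must also stay hard when every action value and visitation probability of every task is reported.

### A. Contributions

**A lower bound with two tasks.** We prove that $\Omega(L_J\min\{H,\eta H^2\}/\epsilon)$ rounds are necessary. The instance has three actions, known rewards, and kernels that differ at one state. The algorithm may evaluate many policies per round and may give up a quarter of each task's initial value. In particular, the round count $L_JH/\epsilon$ is optimal as soon as $\eta\ge1/H$.

**A matching algorithm.** A warm start followed by CA updates attains the lower bound for any number of tasks, up to an absolute constant and an additive term polylogarithmic in $1/\epsilon$. Conflicting rewards alone therefore cost only polylogarithmically many rounds.

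**A sharp limit on Pareto optimality.** The same algorithm comes within $O(\min\{H,\eta H^2\})$ of the Pareto front. No number of rounds independent of the number of states improves this order.

## II. Related works

**MTRL with different dynamics.** Zeng et al. [2] showed that gradient domination can fail for a sum of tasks, and proved convergence to stationary points. Jin et al. [3] studied a federated version. Computing a globally optimal shared policy is NP-hard [4], and Li [5] proved NP-hardness and the existence of spurious local optima for the worst-case objective over two kernels. These results do not bound from below the number of evaluations needed for stationarity. We know of no earlier polynomial lower bound of that kind for tabular MTRL.

**Lower bounds for stationary points.** We measure accuracy by the squared gradient norm, as in [1]. On this scale, general smooth functions require $\Omega(1/\epsilon)$ queries [6]. Unconstrained functions with Lipschitz third derivatives admit the faster rate $\epsilon^{-5/6}$ [7], [8]. The closest optimization result is [9], which recovers the $1/\epsilon$ barrier for deterministic first-order methods using a constrained quadratic objective. Our objectives are values of tabular MDPs, our oracle reveals more than their gradients, and our bound also covers randomized and parallel algorithms.

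**Techniques.** Chains that reveal one link per query and resisting oracles are classical [6], [10]. Hiding random layers from parallel queries is used in [11]. Our analysis of Gaussian noise follows the information-growth idea of [12] and the bias bound of [13]. The upper bound combines approximate policy iteration [14], one experts algorithm per state [15], and cutting planes on the weights, which were used for constrained MDPs in [16]. For a common kernel, polylogarithmic convergence is to be expected from these tools. The new ingredients are the two-task bilinear chain and the sharp dependence on $\eta$ and $H$.

## III. Problem formulation

Task $k\in[K]$ is a finite MDP $(\mathcal S,\mathcal A,\gamma,P_k,r_k)$ with initial distribution $\xi^k$ and rewards in $[0,1]$. We take $K,|\mathcal A|\ge2$ and $\gamma\in[1/2,1)$, and put $H=1/(1-\gamma)$. A policy is a table $\pi=(\pi_s)_{s\in\mathcal S}$ of action distributions. Write $V^k_\pi$, $Q^k_\pi$ and $d^k_\pi$ for its value function, action-value function and normalized discounted state visitation distribution. The objective $J^k(\pi)=\mathbb E_{s\sim\xi^k}V^k_\pi(s)$ lies in $[0,H]$, and
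$$\langle\nabla J^k(\pi),\pi'-\pi\rangle=H\sum_s d^k_\pi(s)\,\langle Q^k_\pi(s,\cdot),\pi'_s-\pi_s\rangle.\tag{1}$$

Fix a norm on tables and a constant $L_J>0$. The CA update with step size $1/L_J$ is a maximizer in
$$\Psi(\pi):=\max_{\pi'}\Big\{\min_k\langle\nabla J^k(\pi),\pi'-\pi\rangle-\frac{L_J}2\|\pi'-\pi\|^2\Big\},\tag{2}$$
where $\pi'$ ranges over policies.

**Definition 1.** Let $G(\pi)=2L_J\Psi(\pi)$. A policy is *$\epsilon$-accurate Pareto stationary* if $G(\pi)\le\epsilon$. Its *Pareto gap* is
$$\mathrm{Gap}(\pi)=\max_{\pi'}\min_k\big(J^k(\pi')-J^k(\pi)\big).$$

Both are standard merit functions [17]. Let $\Lambda$ be the simplex over $[K]$. For a Euclidean norm, $G$ equals the measure $\min_{\lambda\in\Lambda}\|\lambda^\top\nabla\mathbf J\|^2$ of [1] whenever the nonnegativity constraints in (2) are inactive. We use the constrained form because softmax gradients are small at every nearly deterministic policy, whatever its quality.

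An optimal policy for task 1 alone has $G=\mathrm{Gap}=0$, however badly it treats the other tasks. We therefore also ask for the property that CA updates are designed to provide. A policy *degrades no task* if $J^k(\pi)\ge J^k(\pi_0)$ for all $k$, where $\pi_0$ is the initial policy.

**Definition 2.** The *evaluation table* of $\pi$ is
$$Y(\pi)=\big(Q^k_\pi(s,a)/H,\ \log d^k_\pi(s)\big)_{k,s,a}.$$
An *exact* critic returns $Y(\pi)$. A *$\tau$-accurate* critic returns each entry with error at most $\tau$. A *$\tau$-Gaussian* critic adds fresh independent $\mathcal N(0,\tau^2)$ noise to each entry. Entries equal to $-\infty$ are reported exactly. In a *round of width $N$*, the algorithm submits $N$ policies and receives their tables.

The algorithm knows everything except the kernels, and its computation is unrestricted.

## IV. Main Results

### A. Algorithm design

Let $\eta$ bound the difference between the tasks' dynamics (Assumption 2 below), and set $\zeta=\eta+\epsilon/(L_JH^2)$. Hats denote critic estimates, and
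$$\widehat J^k(\pi)=H\sum_{s,a}\widehat d^k_\pi(s)\pi_s(a)r_k(s,a).$$

**Warm start.** Lines 1–3 treat the tasks as if they shared a kernel. This secures all but $O(\zeta H^2)$ of the possible common improvement.

**Actor update.** Line 4 performs CA updates, each of which uses up part of what remains.

> **Algorithm 1: Warm-started CA actor-critic**
>
> If $\zeta\ge1$, set $\pi_1=\pi_0$ and go to Line 4. Otherwise evaluate $\pi_0$ and set $\Lambda_1=\Lambda$.
>
> 1. For $j=1,\dots,\lceil3K\log(1/\zeta)\rceil$, run Algorithm 2 at the centroid $\lambda_j$ of $\Lambda_j$. Let $u_j$ be the average of $\widehat{\mathbf J}(\pi)-\widehat{\mathbf J}(\pi_0)$ over the returned policies. If all coordinates of $u_j$ are equal, leave the loop. Otherwise set $\Lambda_{j+1}=\{\lambda\in\Lambda_j:\lambda^\top u_j\le\lambda_j^\top u_j\}$.
> 2. Find a convex combination of the $u_j$ with the largest minimum coordinate. It defines a distribution $q$ over evaluated policies. Set $\widetilde\pi_s(a)\propto\sum_\pi q(\pi)\widehat d^1_\pi(s)\pi_s(a)$, choosing $\widetilde\pi_s$ arbitrarily if these sums all vanish.
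> 3. Set $\pi_1=\widetilde\pi$ if $\widehat J^k(\widetilde\pi)-\widehat J^k(\pi_0)\ge2\zeta H$ for all $k$. Otherwise set $\pi_1=\pi_0$.
> 4. For $t=1,2,\dots$, evaluate $\pi_t$ and solve (2), using the estimates in (1). If the optimal value is at most $\epsilon/(4L_J)$, output $\pi_t$. Otherwise let $\pi_{t+1}$ be a maximizer.

> **Algorithm 2: Policy improvement for a fixed weight $\lambda$**
>
> Write $\widehat Q_\pi=\sum_k\lambda_k\widehat Q^k_\pi$.
>
> 1. Starting from $\pi_0$, replace $\pi$ by a greedy policy for $\widehat Q_\pi$, a total of $\lceil H\log(1/\zeta)\rceil$ times.
> 2. Evaluate the last policy. Let $\mathcal A_s$ be the actions whose estimate at $s$ is within $14\zeta H^4$ of the largest.
> 3. For $\lceil512H^8\log|\mathcal A|\rceil$ rounds, run exponential weights on $\mathcal A_s$ at every state. Use the gains $\widehat Q_\pi(s,\cdot)$ of the current policy, with the learning rate tuned for range $32\zeta H^5$. Return the policies played.

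### B. Theoretical analysis

#### 1) Assumptions and definitions

**Assumption 1 (Smoothness).** For all $k,\pi,\pi'$,
$$|J^k(\pi')-J^k(\pi)-\langle\nabla J^k(\pi),\pi'-\pi\rangle|\le\tfrac{L_J}2\|\pi'-\pi\|^2.$$

**Assumption 2 (Heterogeneity).** For all $k,s,a$, we have $\mathrm{TV}(P_k(\cdot|s,a),P_1(\cdot|s,a))\le\eta$ and $\mathrm{TV}(\xi^k,\xi^1)\le\eta$.

Smoothness is the property behind the round count in [1]. Assumption 2 places no restriction on the rewards and is vacuous when $\eta=1$. Define
$$\Delta_\eta=\min\{H,\eta H^2\}.$$
The upper bound holds for every norm. The lower bound uses a multiple of the Euclidean norm. The multiple only fixes units, since rescaling the norm together with $L_J$ leaves $G/L_J$ unchanged.

#### 2) Lower bound

**Theorem 1.** *Fix $\gamma\in[1/2,1)$, $\eta\in(0,1]$, $L_J>0$, $\tau\in(0,1/8]$ and integers $T,N\ge1$. Consider an algorithm that uses $T$ rounds of width $N$ in one of the following settings.*

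*(i) It is deterministic and the critic is exact.*

*(ii) It is randomized and the critic is $\tau$-accurate.*

*(iii) It is randomized and the critic is $\tau$-Gaussian. After each round it may also sample $N$ transitions, from tasks and state-action pairs of its choice.*

*There is a two-task instance satisfying Assumptions 1 and 2, together with a critic in case (ii), such that with probability at least $3/4$ the output $\widehat\pi$ either has $J^k(\widehat\pi)<J^k(\pi_0)-H/8$ for some $k$, or satisfies both*
$$G(\widehat\pi)\ge10^{-9}\,\frac{L_J\Delta_\eta}{T+2}\qquad\text{and}\qquad\mathrm{Gap}(\widehat\pi)\ge\frac{\Delta_\eta}{1152}.\tag{3}$$
*The instance has three actions, $\pi_0$ is uniform, and the kernels differ at one state. The number of states is $O(NT^2)$ in case (i) and $O(T\tau^{-2}\log(2NT))$ in case (ii).*

The second bound in (3) does not decrease with $T$, so stationarity cannot be upgraded to Pareto optimality in a dimension-free way. The proof also applies to the fixed-preference objective $(J^1+J^2)/2$. For that objective, both bounds hold without any condition on degradation.

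#### 3) Matching upper bound

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $0<\epsilon\le L_JH$, and the critic is $\tau$-accurate with $\tau\le\epsilon/(40L_JH^2)$. Then Algorithm 1 outputs a policy that degrades no task and satisfies*
$$G\le\epsilon,\qquad\mathrm{Gap}\le27(\Delta_\eta+\epsilon/L_J).$$
*It uses rounds of width one, and their number is at most*
$$\frac{216L_J\Delta_\eta}{\epsilon}+O\Big(KH^8\log|\mathcal A|\,\log^2\frac{L_JH^2}\epsilon\Big).$$

**Corollary 1.** *Fix $K\ge2$, $\gamma$, $\eta$, $L_J$, a width $N$, and a bound of at least three on the number of actions. Let $T^*(\epsilon)$ be the fewest rounds in which some algorithm finds, with probability at least $1/2$, an $\epsilon$-accurate Pareto stationary policy that degrades no task. The algorithm must succeed on every such instance and every critic of accuracy $\epsilon/(40L_JH^2)$. As $\epsilon\to0$,*
$$T^*(\epsilon)=\Theta(L_J\Delta_\eta/\epsilon)\ \text{ if }\eta>0,\qquad T^*(\epsilon)=O(\log^2(1/\epsilon))\ \text{ if }\eta=0,$$
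*with absolute constants in $\Theta$.*

This follows from Theorems 1(ii) and 2, duplicating a task when $K>2$.

These results count rounds, and do not imply that the sample complexities in [1] are optimal. They concern directly parameterized policies, which need not satisfy the score bound assumed there. The hard state space depends on $T$ and $N$, as the dimension does in other dimension-free lower bounds. We make no claim for randomized algorithms with infinitely precise critics.

## V. Proof sketch (lower bound)

**Step 1 (Cancel the individual incentives).** The rewards sum to one, so the tasks can gain together only through the difference between their kernels. One state transfers value between them. Unless a task has been badly degraded, any gain in $J^1+J^2$ can be split equally.

**Step 2 (Build a bilinear chain).** The states form blocks, and a statistic $v_m$ measures the policy's agreement with hidden labels in block $m$. Up to an affine transformation,
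$$J^1+J^2=2v_0v_1+3v_1v_2+2v_2v_3+3v_3v_4+\cdots,\qquad v_0=1.$$

**Step 3 (Exclude early stationary points).** The odd statistics lie in $[-1,1]$. With three actions, the even ones can be confined to $[-1/2,1]$ while still vanishing for an uninformed policy. Since $2>3\cdot\frac12$ and $3>2\cdot1$, a block near 1 pushes its successor upward whatever the following block does. Stationarity thus requires the whole chain.

**Step 4 (Hide the labels).** A label enters the evaluation table only through products with the statistics of neighboring blocks. These are small until the neighbors' labels are learned, so each round uncovers at most one block.

## VI. Conclusion

We determined the number of actor-critic rounds needed to reach Pareto stationarity in tabular MTRL without degrading a task. The count $O(L_JH/\epsilon)$ is optimal for general dynamics, improves by the factor $\eta H$ for close dynamics, and becomes polylogarithmic for a common kernel. We have not optimized the horizon dependence of the additive term in Theorem 2.

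## Appendix A. Notations and lemmas

### The hard instance

Let $M=T+2$ and $p=\min\{\eta,1/H\}/8$. The integer $n$ is chosen in Appendix B.

**States and rewards.** There is a hub $h$, where both tasks start, and a relay $o$. For $i\in\{0,\dots,M-1\}$, read modulo $M$, there are blocks
$$W_i=\{(i,j):j\in[n]\},\qquad Z_i=\{(i,j,b):j\in[n],\ b=\pm1\}.$$
Let $W$ and $Z$ be their unions, so that $|\mathcal S|=3nM+2$. Let $\mathcal A=\{1,2,3\}$ and $\chi=(1,-1,0)$. Put $r_1(s,a)=(1+\chi(a))/2$ on $\{h\}\cup Z$ and $r_1=1/2$ elsewhere. Put $r_2=1-r_1$.

**Labels.** Let $\mathcal C$ be the triangle whose vertices are the three permutations of $(1,-\frac12,-\frac12)$. For $i\ne0$, the hidden labels are $\omega_{ij}\in\mathcal C$, attached to $W_i$, and $\sigma_{ij}\in[-1,1]$, attached to $Z_i$. In both sets the extreme points average to zero. We fix $\omega_{0j}=(1,1,1)$ and $\sigma_{0j}=0$.

A labeling is *sharp* if, in each hidden block, at least $15n/16$ of the $n$ labels are extreme points.

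**Transitions.**

- At $h$, the process stays with probability $1-p$. Otherwise task 1 moves to a uniform state of $W$, and task 2 moves to $o$.
- From $o$, it moves to a uniform state of $Z$.
- From $(i,j)$ under action $a$, it moves to $(i',j',b)$. Here $i'=i$ with probability $3/5$ and $i'=i+1$ otherwise, $j'$ is uniform, and $b$ has conditional probability $\frac12+\frac14b\,\sigma_{i'j'}\omega_{ij}(a)$.
- Every state of $Z$ is absorbing.

The kernels differ only at $h$, by $p\le\eta$. Hence Assumption 2 holds.

### The objectives

For a policy $\pi$, let $x_s=\langle\pi_s,\chi\rangle\in[-1,1]$. Let $y_i$ and $y$ be the averages of $x$ over $Z_i$ and $Z$. Define
$$w_i=\frac1n\sum_j\langle\pi_{(i,j)},\omega_{ij}\rangle\in[-\tfrac12,1],\qquad z_i=\frac1{2n}\sum_{j,b}b\,\sigma_{ij}x_{(i,j,b)}\in[-1,1].$$
After action $a$ at $(i,j)$, the expectation of $x$ at the next state is
$$\frac{3y_i+2y_{i+1}}5+\frac{\omega_{ij}(a)}2\cdot\frac{3z_i+2z_{i+1}}5.\tag{4}$$
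Thus the expectation of $x$ at the absorbing state is $y$ in task 2 and $y+F/2$ in task 1, where
$$F=\frac1{5M}\sum_iw_i(3z_i+2z_{i+1}).$$
Both expectations lie in $[-1,1]$.

An absorbing state $s$ has value $H(1+x_s)/2$ in task 1 and $H(1-x_s)/2$ in task 2. Put $U=1/(1-\gamma+\gamma p)$ and $\kappa=\gamma^2pH$. The Bellman equation at $h$ gives
$$J^1=\frac H2+\frac U2\big(x_h+\kappa(y+F/2)\big),\qquad J^2=\frac H2-\frac U2(x_h+\kappa y).\tag{5}$$
Let $D=U\kappa/4$. Since $pH=\Delta_\eta/(8H)\le1/8$ and $\gamma\ge1/2$,
$$J^1+J^2=H+DF,\qquad\frac{8H}9\le U\le H,\qquad\kappa\le\frac18,\qquad\frac{\Delta_\eta}{144}\le D\le H.\tag{6}$$
The uniform policy has $J^1=J^2=H/2$.

List the blocks as
$$(B_0,B_1,\dots,B_{2M-1})=(W_0,Z_1,W_1,\dots,Z_{M-1},W_{M-1},Z_0),$$
and let $v_m$ be the statistic $w_i$ or $z_i$ of $B_m$. Then $v_0=1$, $v_{2M-1}=0$, and
$$F=\frac1{5M}\sum_{m=0}^{2M-2}c_mv_mv_{m+1},\qquad c_m=\begin{cases}2,&m\text{ even},\\3,&m\text{ odd}.\end{cases}\tag{7}$$
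Write $\alpha_t(\pi)=\max_{m\ge t}|v_m(\pi)|$, and use the norm
$$\|\varrho\|^2=\frac{2D}{L_JMn}\|\varrho\|_2^2.$$

**Lemma 1.** *Assumption 1 holds for every labeling.*

*Proof.* By (5), $J^2$ and $J^1-DF$ are affine. Let $\varrho=\pi'-\pi$ and $\delta_m=v_m(\pi')-v_m(\pi)$. We have $\delta_0=0$, $\|\chi\|_2^2=2$, and $\|\omega\|_2^2\le3/2$ on $\mathcal C$. Cauchy–Schwarz therefore gives $\delta_m^2\le\frac3{2n}\sum_{s\in B_m}\|\varrho_s\|_2^2$ for every $m$. The linearization error of $J^1$ is
$$\frac D{5M}\Big|\sum_mc_m\delta_m\delta_{m+1}\Big|\le\frac D{2M}\sum_m\delta_m^2\le\frac{3D}{4Mn}\|\varrho\|_2^2\le\frac{L_J}2\|\varrho\|^2.\qquad\blacksquare$$

**Lemma 2 (Sharing a gain).** *Suppose $J^k(\pi)\ge3H/8$ for $k=1,2$. Any policy $\pi'$ can be modified at $h$ so that*
$$J^k(\pi')-J^k(\pi)=\tfrac D2\big(F(\pi')-F(\pi)\big),\qquad k=1,2.$$

*Proof.* By (5) and (6), $|x_h|\le H/(4U)+\kappa<1/2$. Using primes for quantities of $\pi'$, set
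$$x'_h=x_h-\tfrac\kappa2\big[(y'+F'/2)-(y+F/2)+(y'-y)\big].$$
The change is at most $2\kappa\le1/4$, so some action distribution at $h$ realizes $x_h'$. Neither $y'$ nor $F'$ depends on that distribution. Substituting into (5) proves the claim. ∎

**Lemma 3 (An unfinished chain).** *Suppose the labeling is sharp, $J^k(\pi)\ge3H/8$ for $k=1,2$, and $\alpha_{T+1}(\pi)\le1/8$. Then $\pi$ satisfies (3).*

*Proof.* On any hidden block we can achieve $v_m\ge15/16$. On $W_i$, choose an action maximizing $\omega_{ij}$. On $Z_i$, choose $x_{(i,j,b)}=b\operatorname{sign}(\sigma_{ij})$. Extreme labels then contribute 1 to the average, and the others contribute at least 0.

*Stationarity.* Let $m$ be the first index with $v_m(\pi)<7/8$. Then $1\le m\le T+1\le2M-2$ and $v_{m-1}\ge7/8$. The coefficient of $v_m$ in $5MF$ is
$$2v_{m-1}+3v_{m+1}\ge\tfrac74-\tfrac32=\tfrac14\quad(m\text{ odd}),$$
$$3v_{m-1}+2v_{m+1}\ge\tfrac{21}8-2>\tfrac14\quad(m\text{ even}).$$
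Change the policy on $B_m$ so that $v_m\ge15/16$. This increases $F$ by at least $1/(320M)$. Lemma 2 then gives a policy $\pi'$ that improves each task by at least $D/(640M)$.

The policies $\pi$ and $\pi'$ differ only on $B_m\cup\{h\}$. Both objectives are affine on the segment between them, so these improvements equal $\langle\nabla J^k(\pi),\pi'-\pi\rangle$. Also $\|\pi'-\pi\|_2^2\le2(2n+1)\le6n$. Using $\pi+\beta(\pi'-\pi)$ in (2) with $\beta=1/7680$,
$$\Psi(\pi)\ge\frac DM\Big(\frac\beta{640}-6\beta^2\Big)\ge10^{-7}\frac DM.$$
Together with (6), this gives the first bound in (3).

*Pareto gap.* The first $T$ terms of the sum in (7) total at most $5T/2$. Every later term has a factor of magnitude at most $1/8$. Hence $F(\pi)\le T/(2M)+1/8$.

Setting all hidden statistics to at least $15/16$ gives a policy with $F(\pi')\ge\frac78(M-1)/M$. Therefore
$$F(\pi')-F(\pi)\ge\frac{3T+7}{8(T+2)}-\frac18\ge\frac14.$$
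Lemma 2 yields $\mathrm{Gap}(\pi)\ge D/8\ge\Delta_\eta/1152$. ∎

For the single objective $(J^1+J^2)/2=(H+DF)/2$, the same proof works without Lemma 2. This proves the remark after Theorem 1.

**Lemma 4 (What the critic reveals).** *For $t\ge1$, let $Y_t(\pi)$ be the evaluation table after the labels of all blocks $B_m$ with $m>t$ are replaced by zero. The tables $Y(\pi)$ and $Y_t(\pi)$ have the same infinite entries, and their finite entries differ by at most $\alpha_t(\pi)$.*

*Proof.* The supports of the visitation distributions do not depend on the labels. By (4), (5) and the transition rules, only three kinds of entries do. Up to additive terms independent of the labels, they are
$$\begin{aligned}
Q^k_\pi((i,j),a)/H&:\quad\pm\frac\gamma4\,\omega_{ij}(a)\,\frac{3z_i+2z_{i+1}}5,\\
\log d^1_\pi(i,j,b)&:\quad\log\Big(1+\frac b2\,\sigma_{ij}\,\frac{3w_i+2w_{i-1}}5\Big),\\
Q^1_\pi(h,a)/H&:\quad DF/H.
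\end{aligned}$$
Write $\alpha=\alpha_t(\pi)$. The replacement keeps $v_m$ for $m\le t$ and sets the other statistics to zero. Each statistic thus changes by at most $\alpha$. By (7), so does $F$, which handles the third kind.

The first two kinds are 1-Lipschitz functions of a product: the state's own label, of magnitude at most one, times a convex combination of neighboring statistics. Consider a state in $B_m$.

- If $m\le t$, its label is unchanged, so the product changes by at most $\alpha$.
- If $t<m<2M-1$, both neighbors have index at least $t$. The product has magnitude at most $\alpha$ before the replacement and is zero afterward.
- If $m=2M-1$, the product is always zero. ∎

## Appendix B. Proof of Theorem 1

By Lemmas 1 and 3, it suffices to find a sharp labeling for which
$$\Pr\big(\alpha_{T+1}(\widehat\pi)\le1/8\big)\ge3/4.\tag{8}$$
Let $\ell_m$ denote the labels of $B_m$. The function $Y_t$ depends only on $\ell_{\le t}$. We regard the output as a query made in round $T+1$, so there are at most $NT+1$ queries.

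### A. Exact critics

Take $n=16(NT+1)$. For $t\le T$, choose $\ell_t$ after seeing the queries of round $t$. Choose the remaining hidden labels after seeing the output.

When choosing $\ell_m$, require $v_m(\pi)=0$ for every policy seen so far. These are at most $NT+1$ homogeneous linear equations on $\mathcal C^n$ or $[-1,1]^n$. The feasible polytope contains zero. Let $\ell_m$ be one of its vertices.

At most $NT+1$ labels of this vertex are non-extreme. Indeed, each non-extreme label can be moved in both senses along some direction. If there were more such labels than equations, a nontrivial combination of these moves would preserve all the equations, which is impossible at a vertex. Hence the labeling is sharp.

Answer round $t$ with $Y_t$. In the completed instance, each query of that round has $\alpha_t=0$, so the answers are exact by Lemma 4. Finally $\alpha_{T+1}(\widehat\pi)=0$, proving (8). ∎

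### B. Accurate critics

In the remaining two cases, draw the hidden labels independently and uniformly from the extreme points. Every such labeling is sharp. We prove (8) for each fixed random seed of the algorithm, with probability taken also over the labels. Averaging then gives a fixed labeling satisfying (8).

For a fixed policy and a hidden block, $v_m$ is an average of $n$ independent centered variables in $[-1,1]$. Hoeffding's lemma gives $\mathbb Ee^{sv_m}\le e^{s^2/(2n)}$ for all real $s$. Chernoff's bound, and averaging over $s\sim\mathcal N(0,n/2)$, give respectively
$$\Pr(|v_m|>\tau)\le2e^{-n\tau^2/2},\qquad\mathbb Ee^{nv_m^2/4}\le\sqrt2.\tag{9}$$

Take $n=\lceil2\tau^{-2}\log(16M(NT+1))\rceil$. The critic answers $\pi$ with $Y_s(\pi)$, where $s\ge1$ is the least index with $\alpha_s(\pi)\le\tau$. Such an index exists because $v_{2M-1}=0$. By Lemma 4, this critic is $\tau$-accurate.

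Consider an auxiliary run. In round $t$, it uses instead the least $s\ge1$ such that $|v_m(\pi)|\le\tau$ for all $s\le m<t$. This index is at most $t$, so the answers of round $t$ depend only on $\ell_{\le t}$. The queries of round $t$ are therefore independent of $\ell_{\ge t}$.

By (9), except with probability
$$4M(NT+1)e^{-n\tau^2/2}\le1/4,$$
every query in every round $t\le T+1$ of the auxiliary run has $\alpha_t\le\tau$. On this event the two choices of $s$ agree, so the auxiliary run coincides with the actual run. This proves (8). ∎

### C. Gaussian critics with sampled transitions

Let $\mathcal H_t$ be the observations before round $t$. Define the conditional mutual information
$$I_t=I(\ell_{\ge t};\mathcal H_t\mid\ell_{<t}),$$
so that $I_1=0$.

Let $\pi$ be a query in round $t$, and let $B_m$ be a hidden block with $m\ge t$. The blocks are independent, so $I_t=I(\ell_{\ge t};\mathcal H_t,\ell_{<t})$. Data processing gives $I(\ell_m;\pi)\le I_t$.

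Apply the inequality $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$ to the joint law of $(\ell_m,\pi)$, the product of its marginals, and $f=nv_m^2/4$. By (9), $\mathbb Ev_m(\pi)^2\le4(I_t+1)/n$. Summing over blocks,
$$\mathbb E\,\alpha_t(\pi)^2\le8M(I_t+1)/n.\tag{10}$$

The chain rule splits $I_{t+1}$ into three contributions.

1. *Earlier observations* contribute $I(\ell_{>t};\mathcal H_t\mid\ell_{\le t})\le I_t$.
2. *The critic's answers* contribute at most their expected KL divergence from any law determined by $(\mathcal H_t,\ell_{\le t})$. Use independent Gaussians of variance $\tau^2$ centered at $Y_t$. A table has at most $8|\mathcal S|\le32nM$ entries. By Lemma 4 and (10), the contribution is at most
$$N\cdot\frac{32nM}{2\tau^2}\cdot\frac{8M(I_t+1)}n=\frac{128NM^2}{\tau^2}(I_t+1).$$
3. *The sampled transitions* contribute at most their entropy, which is at most $N\log|\mathcal S|$.

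Consequently,
$$I_{t+1}+1\le\Big(1+\frac{128NM^2}{\tau^2}\Big)(I_t+1)+N\log(3nM+2).$$
For fixed $T,N,\tau$, this gives $I_{T+1}=O(\log n)$. By (10), $\mathbb E\,\alpha_{T+1}(\widehat\pi)^2=O(\log n/n)$, uniformly over algorithms and seeds. For large enough $n$, Markov's inequality gives (8). ∎

## Appendix C. Proof of Theorem 2

We use three published facts.

- **Performance difference [18].** In any MDP, $J(\pi')-J(\pi)=H\,\mathbb E_{s\sim d_{\pi'}}\langle Q_\pi(s,\cdot),\pi'_s-\pi_s\rangle$.
- **Exponential weights [19, Theorem 2.2].** For any $R$ gain vectors over at most $A$ actions, with entries in an interval of length $B$, the tuned algorithm has average regret at most $B\sqrt{\log A/(2R)}$.
- **Centroid cuts [20].** Each side of a hyperplane through the centroid of a convex body contains at least a fraction $1/e$ of its volume.

The hypotheses give $\tau\le1/80$ and $2\tau\le\zeta$. Therefore
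$$\|\widehat Q^k_\pi-Q^k_\pi\|_\infty\le\tau H,\qquad|\widehat d^k_\pi-d^k_\pi|\le2\tau d^k_\pi,\qquad|\widehat J^k-J^k|\le\zeta H.\tag{11}$$

Let $\bar J_r(\pi)$ be the value of a reward $r$ under $(P_1,\xi^1)$. The Bellman equation of task $k$ can be written as
$$Q^k_\pi=r_k+e^k_\pi+\gamma P_1V^k_\pi,\qquad e^k_\pi=\gamma(P_k-P_1)V^k_\pi,\qquad\|e^k_\pi\|_\infty\le\eta H.\tag{12}$$
So $Q^k_\pi$ is exactly the action-value function of $\pi$ under $P_1$ for the reward $r_k+e^k_\pi$. Accounting also for the initial distributions,
$$|J^k(\pi)-\bar J_{r_k}(\pi)|\le\eta H^2+\eta H\le2\zeta H^2.\tag{13}$$

### A. A fixed weight

**Lemma 5.** *If $\zeta<1$, the average of $\lambda^\top\mathbf J$ over the policies returned by Algorithm 2 is at least $\max_\pi\lambda^\top\mathbf J(\pi)-8\zeta H^2$.*

*Proof.* Consider the MDP with kernel $P_1$ and reward $r=\sum_k\lambda_kr_k$. Denote its value functions by $\bar V_\pi,\bar Q_\pi,V^*,Q^*$, an optimal policy by $\pi^*$, and its Bellman operators by $\mathcal T_\pi,\mathcal T$. By (11) and (12),
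$$\|\widehat Q_\pi-\bar Q_\pi\|_\infty\le E:=2\zeta H^2.$$

*Line 1.* If $\pi'$ is greedy for $\widehat Q_\pi$, then $\mathcal T_{\pi'}\bar V_\pi\ge\mathcal T\bar V_\pi-2E\ge\bar V_\pi-2E$. Iterating gives $\bar V_{\pi'}\ge\bar V_\pi-2EH$. Applying $\mathcal T_{\pi'}$ once more gives $\bar V_{\pi'}\ge\mathcal T\bar V_\pi-2EH$. Thus
$$\|V^*-\bar V_{\pi'}\|_\infty\le\gamma\|V^*-\bar V_\pi\|_\infty+2EH.$$
The last policy has error at most $\zeta H+2EH^2\le5\zeta H^4$. Its estimate $\widehat Q_\pi$ is therefore within $7\zeta H^4$ of $Q^*$.

*Line 2.* It follows that $\mathcal A_s$ contains all optimal actions, and that $Q^*(s,a)\ge V^*(s)-28\zeta H^4$ on $\mathcal A_s$. Every policy supported on these sets has $\bar V_\pi\ge V^*-28\zeta H^5$. Since $1+\gamma H=H$, it also has
$$V^*(s)-28\zeta H^5\le\bar Q_\pi(s,a)\le V^*(s)\qquad(a\in\mathcal A_s).$$
At each state, the gains in Line 3 thus lie in an interval of length $28\zeta H^5+2E\le32\zeta H^5$.

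*Line 3.* The average regret at each state is at most $\zeta H$. Replacing estimates by exact values gives, for every $s$,
$$\operatorname{avg}_\pi\Big\langle\sum_k\lambda_kQ^k_\pi(s,\cdot),\ \pi^*_s-\pi_s\Big\rangle\le\zeta H+2\tau H\le2\zeta H,$$
where the average is over the returned policies.

Put $e_\pi=\sum_k\lambda_ke^k_\pi$. For each returned $\pi$, apply the performance difference identity under $P_1$ with reward $r+e_\pi$, using (12). The distribution $d^1_{\pi^*}$ is the same in every application, so
$$\operatorname{avg}_\pi\big[\bar J_{r+e_\pi}(\pi^*)-\bar J_{r+e_\pi}(\pi)\big]\le2\zeta H^2.$$
Removing $e_\pi$ costs at most $2\zeta H^2$. Two applications of (13) cost at most $4\zeta H^2$ more. ∎

### B. The warm start

**Lemma 6.** *The policy $\pi_1$ degrades no task, and $\mathrm{Gap}(\pi_1)\le\min\{H,27\zeta H^2\}$.*

*Proof.* The gap is always at most $H$, so we may assume $\zeta<1$. Put $g=\mathrm{Gap}(\pi_0)$. Lemma 5 and (11) give
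$$\lambda_j^\top u_j\ge g-10\zeta H^2,\qquad\|u_j\|_\infty\le2H.$$
We claim that
$$\max_j\lambda^\top u_j\ge g-14\zeta H^2\qquad\text{for all }\lambda\in\Lambda.\tag{14}$$
This is immediate if some $u_j$ has equal coordinates. Otherwise, the centroid cuts leave less than a fraction $\zeta^{K-1}$ of the volume of $\Lambda$. Some point $\lambda'$ of $(1-\zeta)\lambda+\zeta\Lambda$ was therefore removed, say by cut $j$. Then $\lambda'^\top u_j>\lambda_j^\top u_j$ and $|(\lambda'-\lambda)^\top u_j|\le4\zeta H$, which proves (14).

By the minimax theorem and (11), the distribution $q$ in Line 2 satisfies
$$\sum_\pi q(\pi)J^k(\pi)-J^k(\pi_0)\ge g-16\zeta H^2\qquad\text{for all }k.\tag{15}$$

We next compare this mixture with $\widetilde\pi$. Let $\mu(s,a)=\sum_\pi q(\pi)d^1_\pi(s)\pi_s(a)$, and define $\widehat\mu$ in the same way from $\widehat d^1_\pi$. Then $\|\widehat\mu-\mu\|_1\le\zeta$. The state marginal of $\mu$ equals $(1-\gamma)\xi^1+\gamma\mu P_1$. Hence the state marginal $f$ of $\widehat\mu$ satisfies
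$$\|f-(1-\gamma)\xi^1-\gamma fP_1^{\widetilde\pi}\|_1\le2\zeta,$$
where $P_1^{\widetilde\pi}$ is the state transition matrix of $\widetilde\pi$ in task 1.

The same expression vanishes with $d^1_{\widetilde\pi}$ in place of $f$, so $\|f-d^1_{\widetilde\pi}\|_1\le2\zeta H$. The state-action visitation distribution of $\widetilde\pi$ is then within $3\zeta H$ of $\mu$ in $\ell_1$. Consequently,
$$\Big|\bar J_{r_k}(\widetilde\pi)-\sum_\pi q(\pi)\bar J_{r_k}(\pi)\Big|\le3\zeta H^2.$$
Combining this with (13) and (15),
$$J^k(\widetilde\pi)-J^k(\pi_0)\ge g-23\zeta H^2\qquad\text{for all }k.\tag{16}$$

If Line 3 accepts $\widetilde\pi$, then (11) shows that it degrades no task. Moreover,
$$\mathrm{Gap}(\widetilde\pi)+\min_k\big(J^k(\widetilde\pi)-J^k(\pi_0)\big)\le g,$$
so its gap is at most $23\zeta H^2$. If Line 3 rejects it, some task improves by less than $4\zeta H$. Then (16) gives $\mathrm{Gap}(\pi_1)=g\le27\zeta H^2$. ∎

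### C. The conflict-avoidant updates

For any two policies, $|\langle Q^k_\pi(s,\cdot),\pi'_s-\pi_s\rangle|\le H$ and $\|\pi'_s-\pi_s\|_1\le2$. By (11), the error in estimating (1) is at most
$$H\big(2\tau H+(1+2\tau)\,2\tau H\big)\le5\tau H^2\le\frac\epsilon{8L_J},$$
uniformly in $k$ and $\pi'$.

If Line 4 stops, then $\Psi(\pi_t)\le3\epsilon/(8L_J)$, so $G(\pi_t)\le\epsilon$. Otherwise, Assumption 1 shows that the update improves every task by at least $\epsilon/(8L_J)$. Hence no task is degraded, and the Pareto gap never increases.

By Lemma 6, $\mathrm{Gap}(\pi_1)\le27(\Delta_\eta+\epsilon/L_J)$. The number of updates is therefore at most
$$\frac{8L_J\,\mathrm{Gap}(\pi_1)}\epsilon\le\frac{216L_J\Delta_\eta}\epsilon+216.$$

Finally, the warm start calls Algorithm 2 at most $\lceil3K\log(1/\zeta)\rceil$ times. Each call uses $O(H\log(1/\zeta)+H^8\log|\mathcal A|)$ rounds. Since $1/\zeta\le L_JH^2/\epsilon$ and $L_JH^2/\epsilon\ge2$, the stated total follows. ∎
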